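# When does a (k,l)-contextual wrapper exist?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $(k,l)$-contextual wrapper can be learned from examples, provided that some values of $k$ and $l$ fit the extraction task. This paper asks how one can tell whether such values exist. For tasks given by tree automata, the problem is shown to be 2EXPTIME-complete. It is EXPSPACE-complete for pages of bounded height and polynomial for pages of bounded branching. Raising either parameter beyond a doubly exponential bound never helps, and some tasks need both to be doubly exponential.

## 1 Introduction

A wrapper selects the nodes of interest in a family of similar web pages. Raeymaekers, Bruynooghe and Van den Bussche [13] represent it by a set of permitted *forks*. These are fragments of the document tree that span $l$ levels and show, below each node, a window of $k$ consecutive children. Their interactive system collects the forks of the positive examples and raises $k$ and $l$ until the negative examples are rejected. In their interactive experiments, $k\le4$ and $l\le5$ always sufficed.

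The system is also meant to signal that a task is beyond its reach, so that a more expressive method can take over. Examples alone cannot show this in general, because large forks simply memorize the sample. A user who keeps finding false positives therefore does not know whether larger parameters will eventually help.

We ask whether this can be decided from a description of the task, and how far the parameters may have to grow. We describe tasks by tree automata, in line with the yardstick for wrappers proposed by Gottlob and Koch [6]. For automata of size $n$ we obtain the following.

- There are bounds $k^*,l^*\le 2^{2^{O(n)}}$ such that a correct wrapper exists for $(k,l)$ if and only if one exists for $(\min(k,k^*),\min(l,l^*))$ (Theorem 1).
- The existence of a correct wrapper is 2EXPTIME-complete. For pages of bounded height it is EXPSPACE-complete, already with three levels. Both lower bounds hold for deterministic automata (Theorems 2 and 4).
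- For pages of bounded branching, such as the binary encodings used in [9], the problem is polynomial and polynomial parameters suffice (Theorem 3).
- Some tasks force both parameters to be doubly exponential. The number of positive examples needed is fourfold exponential in the worst case (Theorem 5 and Corollary 2).

The hardness comes from a feature peculiar to forks. A fork shows only one window of each list, and the windows of different lists are chosen independently. Requiring all forks to be permitted thus quantifies universally over a whole assignment of windows.

Section 2 describes extraction tasks, and Section 3 restates the problem in terms of forbidden patterns. Section 4 bounds the parameters, Section 5 gives the algorithms and Section 6 the lower bounds. Related work, further work and conclusions follow in Sections 7 to 9.

## 2 Extraction Tasks

A *page* is a finite ordered unranked tree over a finite alphabet $\Sigma$, and $T(\Sigma)$ is the set of all such trees. We assume that text has been abstracted to finitely many labels beforehand, and we compare labels literally. An *example* is a page in which the label $a$ of exactly one node is replaced by a marked copy $a_X$.

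A *task* has a set of pages as its domain. It divides all examples over these pages into a set $P$ of positive ones, whose marked node is a target, and a set $N$ of negative ones.

*Example 1.* The domain consists of the pages $\mathrm{html}(\mathrm{ul}(\mathrm{li},\dots,\mathrm{li}))$. The targets are the items in even positions.

*Example 2.* The domain consists of $\mathrm{html}(\mathrm{div}(\mathrm{p}(\mathrm b,\mathrm i,\mathrm i,\mathrm{em})))$ and $\mathrm{html}(\mathrm{span}(\mathrm{p}(\mathrm b,\mathrm i,\mathrm i,\mathrm u)))$. The only target is the node b of the first page.

## 3 Forks and Forbidden Patterns

### 3.1 Preliminary Definitions

The height of a tree is its number of levels. Let $k,l\ge1$. Following [13], the set $R_{(k,l)}(t)$ of *$(k,l)$-roots* of $t=a(t_1,\dots,t_m)$ is $\{a\}$ if $l=1$. Otherwise, a root is obtained by keeping $k$ consecutive children (all of them if $m<k$) and replacing each by one of its $(k,l-1)$-roots. The set $F_{(k,l)}(t)$ of *$(k,l)$-forks* consists of the $(k,l)$-roots of all subtrees of $t$. The notation extends to sets of trees by union.

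**Definition 1.** A *$(k,l)$-wrapper* is a set $G$ of trees. It accepts an example if all $(k,l)$-forks of that example that contain the marker belong to $G$. It is *correct* if it accepts all of $P$ and none of $N$. The pair $(k,l)$ is *adequate* if a correct $(k,l)$-wrapper exists, and the task is *solvable* if some pair is adequate.

*Example 3.* The task of Example 1 is not solvable, since an odd item and an even item far from both ends of a list have the same marked forks. Yet every finite sample has a consistent wrapper. Indeed, once $k$ and $l$ reach the branching and height of the sample, its forks are its subtrees, and html occurs only at the root.

The task of Example 2 has two minimal adequate pairs, $(4,2)$ and $(1,3)$. So bounding one adequate pair does not bound all minimal ones.

For arbitrary tree languages $P$ and $N$, we say that $(k,l)$ *separates* $P$ from $N$ if no $t\in N$ has $F_{(k,l)}(t)\subseteq F_{(k,l)}(P)$. In the terminology of [13], some $(k,l)$-contextual language then contains $P$ and avoids $N$.

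**Proposition 1.** *A pair is adequate for a task $(P,N)$ if and only if it separates $P\cup T(\Sigma)$ from $N$.*

**Proof** The least wrapper that accepts $P$ consists of the marked forks of $P$. Every unmarked fork is a fork of a tree in $T(\Sigma)$, namely itself. Hence this wrapper accepts $t$ exactly when $F_{(k,l)}(t)\subseteq F_{(k,l)}(P\cup T(\Sigma))$. □

Until Section 6 we therefore study separation of arbitrary regular languages $P$ and $N$, and write $\Sigma$ for their alphabet.

A *tree automaton* [5] has states $Q$, accepting states, and an NFA for a language $H_{a,q}\subseteq Q^*$ for each label $a$ and state $q$. A run assigns states to nodes so that the children of an $a$-node in state $q$ spell a word of $H_{a,q}$. It is accepting if the state of the root is. The automaton is *deterministic* if the $H_{a,q}$ are given by DFAs and are disjoint for each fixed $a$. Emptiness is decidable in polynomial time [5].

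We fix automata $A$ for $P$ and $B$ for $N$. Their total size, including the alphabet and all NFAs, is $n$. We may assume that each state of $A$ appears in some accepting run.

### 3.2 Patterns

**Definition 2.** A *pattern* is either *closed*, written $a[p_1,\dots,p_m]$, or *open*, written $a\langle p_1,\dots,p_m\rangle$, where $m\ge0$ and the $p_i$ are patterns. A tree with root label $a$ matches the closed pattern if it has exactly $m$ children and these match $p_1,\dots,p_m$. It matches the open pattern if some $m$ consecutive children do. A pattern *occurs* in $t$ if a subtree of $t$ matches it.

A *match* is the resulting map from pattern nodes to tree nodes. A pattern node with $m$ children has width $m$ if open and $m+1$ if closed. The *width* of a pattern is the maximum over its nodes.

The *depth* of $a\langle\rangle$ is 1 and that of $a[\,]$ is 2. Any other pattern is one deeper than its deepest child. Thus the depth is the height or the height plus one. A *$(k,l)$-pattern* has width at most $k$ and depth at most $l$.

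A pattern is *forbidden* if it occurs in no tree of $P$. A tree is *$(k,l)$-clean* if no forbidden $(k,l)$-pattern occurs in it.

**Proposition 2.** *$F_{(k,l)}(t)\subseteq F_{(k,l)}(P)$ if and only if $t$ is $(k,l)$-clean. Hence $(k,l)$ separates if and only if $N$ contains no $(k,l)$-clean tree.*

**Proof** We prove two claims by induction on $l$.

(a) For each $(k,l)$-root $r$ there is a $(k,l)$-pattern $\hat r$ that is matched by exactly the trees $s$ with $r\in R_{(k,l)}(s)$. For $l=1$ and $r=a$, take $a\langle\rangle$. For $l>1$ and $r=a(r_1,\dots,r_m)$, take $a[\hat r_1,\dots,\hat r_m]$ if $m<k$, and $a\langle\hat r_1,\dots,\hat r_m\rangle$ if $m=k$.

(b) If $s$ matches a $(k,l)$-pattern $p$, then there is an $r\in R_{(k,l)}(s)$ such that every tree with $(k,l)$-root $r$ matches $p$. For $p=a\langle\rangle$, any $r$ will do. Otherwise $l>1$. Keep all children of $s$ if there are fewer than $k$, and else $k$ consecutive ones that include those used by the match. Choose roots for the used children by induction, and for the others arbitrarily. If $p$ is closed, then $r$ has fewer than $k$ children, so every tree with root $r$ has exactly that many.

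Claim (a) gives the implication from right to left, and (b) the converse. □

In particular, a separating pair still separates when $k$ or $l$ is increased.

### 3.3 Colours

The *colour* $c(p)$ of a pattern is the set of states that $A$ can assign to the root of a tree matching $p$. Let $C=2^Q$, where $Q$ is the state set of $A$. Since every state appears in an accepting run, $p$ is forbidden exactly when $c(p)=\emptyset$. For the same reason,

$$c(a[p_1,\dots,p_m])=\{q\mid H_{a,q}\cap c(p_1)\cdots c(p_m)\neq\emptyset\},$$
$$c(a\langle p_1,\dots,p_m\rangle)=\{q\mid H_{a,q}\cap Q^*c(p_1)\cdots c(p_m)Q^*\neq\emptyset\}.$$

Apply the subset construction to the NFAs of $A$, once for each label and each of the two formulas. This yields a DFA over the alphabet $C$, with states $S$, start states $s_a^{\rm cl}$ and $s_a^{\rm op}$, and a map $\mathrm{out}:S\to C$. The colour of a pattern is $\mathrm{out}(s\cdot c(p_1)\cdots c(p_m))$, where $s$ is the start state for its root. We put
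$$M=|\Sigma|+|S|+|C|\le2^{O(n)}.$$

## 4 Bounding the Parameters

We show that a tree of $N$ that is clean for large parameters can be stretched into one that is clean for any larger parameters. Section 4.1 stretches vertically and Section 4.2 horizontally.

### 4.1 The Depth

Pumping one branch also copies the side branches, so all branches have to be treated together. The following device does this. It is used again in Section 5.2.

A *rule system* has a finite set $Z$ of *tags* and two sets of rules $z\to a(z_1,\dots,z_m)$, called ordinary rules and cut rules. A *tagging* of a tree gives each node a tag and declares it ordinary or a *cut*, so that each node obeys a rule of its kind. It is *$d$-sparse* if no cut has another cut among its descendants at distance $1,\dots,d$.

**Proposition 3.** *If $z$ is the root tag of a $|Z|$-sparse tagging, then for every $d$ it is the root tag of a $d$-sparse tagging of some tree.*

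**Proof** Fix $d\ge|Z|$. Let $Z_j$ be the set of root tags of $d$-sparse taggings without a cut in the top $j$ levels. Then $Z_0\supseteq Z_1\supseteq\cdots$. Moreover, $z\in Z_{j+1}$ exactly when some ordinary rule $z\to a(z_1,\dots,z_m)$ has all $z_i\in Z_j$. So the chain is constant from its first repetition on, and $Z_{|Z|}=Z_d$.

We show, from the leaves up, that the tag of each node $v$ of the given tagging lies in $Z_0$. If $v$ is ordinary, its tag lies in $Z_1\subseteq Z_0$.

Let $v$ be a cut. Its descendants at distance $|Z|+1$ have tags in $Z_0$, and the nearer ones are ordinary. Going upwards, those at distance $i$ have tags in $Z_{|Z|+1-i}$. Hence the children of $v$ have tags in $Z_{|Z|}=Z_d$. Take taggings that witness this and join them by the cut rule used at $v$. The result is $d$-sparse. □

Let $D=n4^M$ and $l^*=2D+2$.

**Proposition 4.** *For every $k$, if $N$ contains a $(k,l^*)$-clean tree, then it contains a $(k,l)$-clean tree for every $l$.*

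**Proof** For $U_1,\dots,U_m\subseteq C$, let $\Phi_a(U_1,\dots,U_m)$ consist of the following colours, where each $c_h$ ranges over $U_h$:

- $\mathrm{out}(s_a^{\rm op}\cdot c_i\cdots c_j)$, for each interval $i,\dots,j$ of length between $0$ and $k$;
- $\mathrm{out}(s_a^{\rm cl}\cdot c_1\cdots c_m)$, if $m<k$.

The tags are the triples $(q,U,V)$ with $q$ a state of $B$, $U,V\subseteq C$ and $\emptyset\notin V$. There are at most $D$ of them. In all rules, the first components follow a transition of $B$. Ordinary rules further require
$$U=\Phi_a(U_1,\dots,U_m),\qquad V=\Phi_a(V_1,\dots,V_m),$$
and cut rules require that $U$ is empty and $V=\Phi_a(U_1,\dots,U_m)$.

Given a tree and its cuts, these equations determine $U$ and $V$ at each node $v$. By induction, $U$ holds the colours of the patterns of width at most $k$ that have a match at $v$ using no cut. Likewise, $V$ holds the colours of those with a match using at most one cut on each branch. So a run of $B$ and a set of cuts yield a tagging if and only if

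> (†) no forbidden pattern of width at most $k$ has a match that uses at most one cut on each branch.

Take a $(k,l^*)$-clean tree with an accepting run, and make cuts of all levels divisible by $D+1$. A match as in (†) has height at most $2D+1$, so its pattern has depth at most $l^*$. Hence (†) holds, and we have a $D$-sparse tagging.

Proposition 3 gives an $l$-sparse tagging of a tree $t'$ with the same root tag, so $t'\in N$. In $t'$, every match of a $(k,l)$-pattern uses at most one cut on each branch. By (†), $t'$ is $(k,l)$-clean. □

### 4.2 The Width

Here we insert loops at short intervals, as Place, van Rooijen and Zeitoun [11] do for strings. The loops must respect the patterns of all depths up to $l$ at once.

**Proposition 5.** *Let $\lambda=n(l+1)^{M^2}$. If $N$ contains a $(4\lambda,l)$-clean tree, then it contains a $(k,l)$-clean tree for every $k$.*

**Proof** For $1\le d\le l$, let $\tau_d(t)$ be the set of colours of the $(4\lambda,d)$-patterns matched by $t$. It is nonempty and grows with $d$.

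Consider an NFA over $C$ whose $M$ states are the elements of $\Sigma$, $S$ and $C$. States in $\Sigma$ and $C$ loop on every letter, and states in $S$ move as in Section 3.3. There are empty moves from $a$ to $s_a^{\rm op}$ and from $s$ to $\mathrm{out}(s)$. For a sequence of trees $w=t_1\cdots t_m$, let $\rho_d(w)$ be the set of pairs of states joined by a path that reads a word of $\tau_d(t_1)\cdots\tau_d(t_m)$.

Then $(a,c)\in\rho_d(w)$ exactly when $c$ is the colour of an open pattern with root $a$ whose children are $(4\lambda,d)$-patterns matched by consecutive members of $w$. The map $\rho=(\rho_1,\dots,\rho_l)$ turns concatenation into composition of relations. As $\rho_1(w)\subseteq\dots\subseteq\rho_l(w)$, it takes at most $(l+1)^{M^2}$ values.

Fix a $(4\lambda,l)$-clean tree with an accepting run of $B$. For each node $v$, with subtree $t_v$, we build a tree $t'_v$ on which $B$ can reach the state of $v$, such that

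> (∗) for $d\le l$, the colour of every $(k,d)$-pattern matched by $t'_v$ lies in $\tau_d(t_v)$.

All subtrees of $t'_v$ will be of the form $t'_u$. No $\tau_l(t_u)$ contains the colour $\emptyset$, so the tree built for the root is a $(k,l)$-clean member of $N$.

Let $t_v=a(t_1,\dots,t_m)$. If $m<\lambda$, take $t'_v=a(t'_1,\dots,t'_m)$. In a $(k,d)$-pattern matched by $t'_v$, use (∗) to replace each child by a $(4\lambda,d-1)$-pattern of the same colour matched by the corresponding $t_i$. The root has width at most $m+1\le\lambda$, so (∗) holds for $v$.

If $m\ge\lambda$, fix an accepting path of the NFA of $B$ that reads the states of the children of $v$. Divide $t_1\cdots t_m$ into blocks $w_1,\dots,w_r$ of length at least $\lambda$ and less than $2\lambda$. In each block, two different prefixes have the same value of $\rho$ and end in the same state of the path. Repeat the part between them $k$ times. This gives a block $w_i^+$ of length at least $k$ with $\rho(w_i^+)=\rho(w_i)$. Let $t'_v$ be $a(w_1^+\cdots w_r^+)$ with every $t_j$ replaced by $t'_j$. The NFA still accepts the states of the children.

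Let $t'_v$ match a $(k,d)$-pattern of colour $c$. The pattern is open, since $t'_v$ has at least $k$ children. If it is $a\langle\rangle$, there is nothing to prove. Otherwise its window lies within a sequence $w^+$ of one or two adjacent blocks. Let $w$ be the corresponding original blocks. By (∗) for the children, $(a,c)\in\rho_{d-1}(w^+)=\rho_{d-1}(w)$. Since $|w|<4\lambda$, we get $c\in\tau_d(t_v)$. □

Let $k^*=4n(l^*+1)^{M^2}$. Both $k^*$ and $l^*$ are at most $2^{2^{O(n)}}$.

**Theorem 1.** *The pair $(k,l)$ separates $P$ from $N$ if and only if $(\min(k,k^*),\min(l,l^*))$ does.*

**Proof** If $(k,l)$ separates, then so does $(k,\min(l,l^*))$ by Proposition 4. For this depth, $4\lambda\le k^*$, so Proposition 5 lets us lower $k$ to $\min(k,k^*)$. The converse is monotonicity. □

This gives a learner that knows only a bound on $n$ a sound criterion for failure. For a task, we take $k^*$ and $l^*$ for the languages of Proposition 1, or any larger values.

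**Corollary 1.** *A regular task is unsolvable if and only if some finite sample has no consistent $(k^*,l^*)$-wrapper.*

**Proof** A solvable task has a correct $(k^*,l^*)$-wrapper. An unsolvable task has a negative example whose marked $(k^*,l^*)$-forks all occur in positive examples. Take it together with one positive example for each such fork. □

## 5 Deciding Solvability

### 5.1 Algorithm

There are far too many $(k^*,l^*)$-forks to list. We therefore merge width and depth into one number that an automaton can minimize.

For a pattern $p$ with children $p_1,\dots,p_m$, put $e_0=1$ and $e_i=1+\max(e_{i-1},e(p_i))$. Its *extent* is $e(p)=e_m$. By induction, its width and height are at most $e(p)$, and a $(k,l)$-pattern has extent at most $kl$.

Let $E=k^*l^*$. Some pair separates if and only if every tree of $N$ contains a forbidden pattern of extent at most $E$. Indeed, the condition is necessary by Theorem 1, and if it holds, then $(E,E+1)$ separates.

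The *table* of a tree maps each colour to the least extent of a pattern of that colour matched by the tree. Missing values and values above $E$ are stored as $\infty$. Algorithm 1 computes it from the tables of the children.

**Algorithm 1** Computing a table

```
Input: a label a and the tables f_1, ..., f_m of the children.
Output: the table f of the node.
1: set all entries of f, g_cl and g_op to ∞;  g_cl(s_a^cl) = 1
2: for i = 0 to m do
3:     if i > 0 then replace each g in {g_cl, g_op} by the map
           s' ↦ min { 1 + max(g(s), f_i(c)) : s·c = s' }
4:     g_op(s_a^op) = 1
5:     for each s in S: f(out(s)) = min(f(out(s)), g_op(s))
6: end for
7: for each s in S: f(out(s)) = min(f(out(s)), g_cl(s))
8: return f
```

After round $i$, the entry $g_{\rm cl}(s)$ is the least extent of a closed pattern with root $a$ whose children are matched by $t_1,\dots,t_i$ and lead to the state $s$. The entry $g_{\rm op}(s)$ has the same meaning for open patterns and a possibly empty suffix of $t_1,\dots,t_i$. This invariant proves correctness. Discarding values above $E$ is harmless, because extending a pattern never lowers its extent.

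**Theorem 2.** *Whether some pair separates $P$ from $N$ is decidable in 2EXPTIME, and in EXPSPACE when the trees of $N$ have bounded height.*

**Proof** Algorithm 1 reads the children once, from left to right, using $O(M\log E)\le 2^{O(n)}$ bits. It thus defines a tree automaton of doubly exponential size whose states are tables. Delete the tables with $f(\emptyset)\le E$ and form the product with $B$. Some pair separates exactly when this product accepts no tree, which gives the first bound.

If the height of $N$ is bounded, then it is at most $n$, by pumping. Guess a tree and a run of the product in document order, storing the data of Algorithm 1 and of $B$ only for the current node and its ancestors. This takes exponential space, and Savitch's theorem gives the second bound. □

### 5.2 Bounded Branching

When whole lists fit in a window, the tags can hold single states in place of sets of colours.

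**Theorem 3.** *Let the trees of $N$ have bounded branching. Then some pair separates if and only if $(n,2n^3+2)$ does, and this is decidable in polynomial time.*

**Proof** By pumping, nodes in $N$ have fewer than $n$ children. Put $d=n^3$. Use the at most $d$ tags $(q,\alpha,\beta)$, where $q$ is a state of $B$ and $\alpha,\beta$ are states of $A$. In all rules, the first components follow $B$. Ordinary rules require $\alpha_1\cdots\alpha_m\in H_{a,\alpha}$ and $\beta_1\cdots\beta_m\in H_{a,\beta}$. Cut rules require $\alpha_1\cdots\alpha_m\in H_{a,\beta}$. We show that the following are equivalent.

1. $N$ contains an $(n,2d+2)$-clean tree.
2. Some $d$-sparse tagging has an accepting state of $B$ at its root.
3. No pair separates.

(1 ⇒ 2) Take such a tree with an accepting run. Divide it into layers of $d+1$ levels, and make cuts of the last level of each layer. For a node $u$ on the first level of a layer, let $p_u$ be the pattern formed by $u$ and all its descendants in this layer and the next. Its nodes on level $2d+2$ are open, and all others are closed.

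This is an $(n,2d+2)$-pattern, so it is not forbidden. A run of $A$ on a tree matching it gives states to the nodes of $p_u$, and these obey $A$ at the closed nodes. For a node $v$, take $\beta$ from the pattern $p_u$ that contains $v$ and starts in its own layer. Take $\alpha$ from the one that starts in the previous layer, with $\alpha=\beta$ in the first layer. An ordinary node is closed in both patterns. A cut is closed in the first, which also supplies the $\alpha$ of its children. So all rules hold.

(2 ⇒ 3) Consider a node with tag $(q,\alpha,\beta)$ in any tagging. Induction with the formulas of Section 3.3 shows two facts. If $p$ has a match there using no cut, then $\alpha\in c(p)$. If it has a match there using at most one cut on each branch, then $\beta\in c(p)$. So a tree with an $l$-sparse tagging is $(k,l)$-clean for all $k$. By Proposition 3, $N$ contains such a tree for each $l$.

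(3 ⇒ 1) This is Proposition 2.

Finally, condition 2 is the nonemptiness of a tree automaton of polynomial size. Its states consist of a tag and a counter up to $d$ for the number of top levels that must be free of cuts. □

## 6 Hard Tasks

Section 6.1 shows how long lists make a wrapper quantify universally. Section 6.2 uses this to check computations, and Section 6.3 draws the consequences.

### 6.1 Lists as Switches

A *skeleton* is a tree over a ranked alphabet $\Gamma$ with ranks at most 2. Let $\Theta=\{\theta^1,\dots,\theta^h\}$, with $h\ge2$, be a set of *probes*, each of which has a direction in $\{1,2\}$. A *checker* is an NFA over $\Gamma\times\Theta$ with at least one initial state. We only ask whether it has a run on a word.

Suppose some nodes of a skeleton are given probes. Walk down from the root, following the direction of the probe at nodes of rank 2. Stop after a leaf or just before a node without a probe. The pairs (label, probe) that were read form the *trace*.

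A *refutation* of a skeleton $s$ is a trace, for some placement of probes, on which the checker has no run. Let $\mathrm{err}(s)$ be the length of a shortest refutation, or $\infty$ if there is none. Let $\mathrm{err}$ be the supremum of $\mathrm{err}(s)$ over all skeletons.

A *switch* for $a\in\Gamma$ is a node labelled $a$ whose children are leaves. With a filler label $\#$, there are three kinds.

- In a *full* switch, the leaves spell a word of $\#^*\theta^1\#^*\cdots\#^*\theta^h\#^*$.
- In a switch *set* to $\theta$, they spell a word of $\#^*\theta\,\#^*q$. Here $q$ is a state of the checker, called the *hint*.
- An *empty* switch has no leaves.

A page consists of a skeleton with a switch for each node, in one of two layouts. The *deep* layout is $\mathsf r(\mathsf x,\hat s)$, where $\hat s$ represents a skeleton node by a node $\mathsf b$ whose children are its switch and then the representations of its children. The *flat* layout applies when $\Gamma$ has no letter of rank 2. It lists the switches in order, as $\mathsf r(\mathsf x,w_1,w_2,\dots)$, and has at most three levels.

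For either layout, the domain has three kinds of pages.

- In a *test page*, all switches are full.
- A *decoy page* is a test page with $\mathsf x$ relabelled $\mathsf x'$.
- In a *witness page*, every switch is set or empty. The set switches place probes on the skeleton. The hints along the trace must be the states reached, letter by letter, in a run of the checker on that trace.

The targets are the leaf $\mathsf x$ of a witness page and the leaf $\mathsf x'$ of a decoy page. This defines the *deep task* and the *flat task* of the checker.

Their sets $P$ and $N$ have deterministic automata that can be built in polynomial time, because the hints remove all guessing. In the flat layout, a DFA compares successive hints. In the deep layout, the state of a $\mathsf b$-node records the label, probe and hint of its switch, and the kinds of the switches below. It also records whether successive hints fit along the walk that starts there. Tracking the marker adds a constant factor.

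**Proposition 6.** *Either task is solvable if and only if $\mathrm{err}<\infty$. Every adequate pair has $l\ge\mathrm{err}$ in the deep task and $k\ge\mathrm{err}$ in the flat task. The same statements hold for pairs that separate $P$ from $N$.*

**Proof** Let $\mathrm{err}<\infty$. A negative example whose marker is not on $\mathsf x$ contains a forbidden one-node pattern. Any other negative example is a test page with $\mathsf x$ marked. Take a refutation $(a_1,\theta_1)\cdots(a_j,\theta_j)$ of its skeleton with $j\le\mathrm{err}$, and put $u_i=a_i\langle\theta_i\langle\rangle\rangle$.

In the flat layout, the example matches $\mathsf r\langle\mathsf x_X\langle\rangle,u_1,\dots,u_j\rangle$. In the deep layout it matches $\mathsf r\langle\mathsf x_X\langle\rangle,p_1\rangle$. Here $p_j=\mathsf b\langle u_j\rangle$, and $p_i$ is $\mathsf b\langle u_i,p_{i+1}\rangle$ or $\mathsf b\langle u_i,\mathsf b\langle\rangle,p_{i+1}\rangle$, according as the walk goes to the first or the second child.

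A positive example containing this pattern would be a witness page whose trace begins with a refutation, which is impossible. All these patterns contain the marker and have bounded width and depth. So some pair separates $P\cup T(\Sigma)$, and hence $P$, from $N$.

Conversely, let $s$ be a skeleton with $\mathrm{err}(s)>l$ in the deep case, or $\mathrm{err}(s)>k$ in the flat case. Let $t$ be its test page with $\mathsf x$ marked and all filler blocks of length $k$. We show that every $(k,l)$-pattern $p$ with a match in $t$ occurs in $P$. Then $(k,l)$ separates neither $P$ nor $P\cup T(\Sigma)$ from $N$, which completes the proof.

If the match avoids the marked leaf, then $p$ occurs in the positive example on the corresponding decoy page. Otherwise, the match reaches only switches of skeleton nodes on levels less than $\mathrm{err}(s)$. At each switch it reaches, the pattern node is open, as the switch has at least $k$ children. Its window holds at most $k$ leaves, so it is a factor of $\#^k\theta\#^k$ for some probe $\theta$.

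Give each such switch the leaves $\#^k\theta\#^kq$, with $q$ still to be chosen, and empty all other switches. The resulting trace is shorter than $\mathrm{err}(s)$, so the checker has a run on it. Use this run for the hints along the trace, and choose the other hints arbitrarily. This gives a witness page with $\mathsf x$ marked in which $p$ occurs. □

### 6.2 Checking Computations

Fix an alternating Turing machine. Consider an input of length at most $m$ on which it uses at most $2^m$ cells and has no infinite computation. We assume that each non-halting configuration has two successors, possibly equal.

A configuration is a word of length $2^m$ over a fixed alphabet $\Delta$, in which one letter also carries the state. Each letter of the $d$-th successor is a function $f_d$ of the old letter in that position and its neighbours. As usual, we write a configuration as a *row* of *cells*. A cell consists of its $m$-bit address, least significant bit first, followed by its letter.

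In $\Gamma$, the bits, the letters of $\Delta$ and the separators $\vee_1,\vee_2$ have rank 1. The separator $\wedge$ has rank 2, and the separator $\top$ has rank 0. Along a path we write $\wedge_d$ when direction $d$ is taken. A word is *legal* if it is a prefix of a word
$$\mathrm{row}(K_0)\,\sigma_0\,\mathrm{row}(K_1)\,\sigma_1\cdots$$
with the following properties.

- $K_0$ is the initial configuration.
- If $K_i$ is existential or universal, then $\sigma_i$ is $\vee_d$ or $\wedge_d$ respectively, and $K_{i+1}$ is the $d$-th successor of $K_i$.
- If $K_i$ is accepting, the word ends with $\sigma_i=\top$. If it is rejecting, the word ends with its row.

Legal words have bounded length. Since all leaves of a skeleton are $\top$, the machine accepts if and only if some skeleton has only legal paths from its root.

**Proposition 7.** *In time polynomial in $m$ one can build a checker for which $\mathrm{err}(s)$ is the length of a shortest illegal path from the root of $s$. For this checker, $\mathrm{err}<\infty$ if and only if the machine rejects.*

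**Proof** A probe consists of a direction and a Boolean flag. The checker guesses $i\in\{1,\dots,m\}$ and runs three deterministic tests in parallel. It blocks when one of them fails.

1. *Format.* The word consists of rows of cells, with separators after the rows. A row starts at address $0\cdots0$ and ends exactly after its first cell with address $1\cdots1$. The first row holds the letters of $K_0$. Each separator is allowed by the state in the preceding row.
2. *Addresses.* At the first flagged bit, compute from the lower bits of the cell the value of this bit in the next address. If another cell follows in the same row, its bit must have that value.
3. *Contents.* Consider the first two flagged letters of $\Delta$. Suppose that their cells lie in consecutive rows, separated by $\vee_d$ or $\wedge_d$, and agree in address bit $i$. Then the second letter must be the value of $f_d$ on the first and its neighbours.

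Each test needs only a constant number of counters up to $m+1$ and constant further memory.

On a legal word, the checker has a run whatever the flags are. Tests 1 and 2 succeed. If the two cells of test 3 have different addresses, choose $i$ where they differ. If the addresses are equal, the test succeeds for any $i$.

Now let $uz$ be illegal, where $u$ is legal and $z$ is a single letter. Suppose that test 1 does not fail. Then $z$ is a wrong address bit in a cell that is not the first of its row, or a wrong letter of $\Delta$ in a row that is not the first. In the former case, flag only the same bit of the previous cell, and test 2 fails. In the latter case, flag only $z$ and the letter with the same address in the previous row, and test 3 fails for every $i$. This proves the first statement.

If the machine accepts, some skeleton has no refutation. If it rejects, every skeleton has an illegal path, and a shortest one exceeds the longest legal word by at most one letter. □

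For a deterministic machine we regard all non-halting states as existential. We may then omit $\wedge$ from $\Gamma$, so that the flat task is defined.

### 6.3 Consequences

**Theorem 4.** *Solvability of regular tasks is 2EXPTIME-complete. For domains of bounded height it is EXPSPACE-complete, already for height 3. Both lower bounds hold for deterministic automata. The same is true of separability by a $(k,l)$-contextual language with unspecified $k$ and $l$.*

**Proof** The upper bounds follow from Proposition 1 and Theorem 2. Every problem in 2EXPTIME is decided by an alternating machine in space $2^{\mathrm{poly}}$ [3], and a step counter makes all its computations finite. By Propositions 6 and 7, the deep task is solvable exactly when the input is rejected. For EXPSPACE, use a deterministic machine and the flat task. Both classes are closed under complement. □

**Theorem 5.** *For each $j\ge2$ there is a solvable task, with deterministic automata of size polynomial in $j$, whose adequate pairs all satisfy $k\ge2^{2^j}$ and $l\ge2^{2^j}$.*

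**Proof** Take a deterministic machine that, on input $1^j$, counts through all numbers of $2^j$ bits and then rejects. Its longest legal word, followed by $\top$, is a skeleton without branching. Hence $2^{2^j}\le\mathrm{err}<\infty$, with or without $\wedge$ in $\Gamma$.

Form the union, over disjoint alphabets, of the deep task (with $\wedge$) and the flat task (without it). The two parts share no forks. So a pair is adequate for the union exactly when it is adequate for both parts, and Proposition 6 applies. □

The learner of [13] returns the marked forks of its positive examples. Write $\exp_4(x)=2^{2^{2^{2^x}}}$.

**Corollary 2.** *For a solvable task of size $n$, this learner is correct for suitable parameters and at most $\exp_4(O(n))$ suitable positive examples. For the task of Theorem 5 it needs at least $\exp_4(j-1)$ positive examples, whatever the parameters.*

**Proof** A $(k^*,l^*)$-fork has at most $(k^*+1)^{l^*}$ nodes, so there are at most $\exp_4(O(n))$ such forks. One example for each marked fork of $P$ suffices.

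For the lower bound, let $(k,l)$ be adequate, so $k\ge3$. Consider a deep decoy page with its target marked, whose skeleton has height at most $l-3$. A fork at its root contains the marker and displays the whole skeleton. Every example with this fork has the same skeleton. So each such skeleton needs an example of its own. Because of $\wedge$, the number of skeletons is at least squared with each further level. Hence there are at least $2^{2^{l-5}}\ge\exp_4(j-1)$ of them. □

## 7 Related Work

### 7.1 Results on Strings

The closest precedent for Theorem 1 is due to Place, van Rooijen and Zeitoun [11]. They show that two regular string languages with a locally testable separator have one whose window length is linear in the size of a monoid recognizing both. They name trees as a direction for further research. Proposition 5 adapts their pumping argument.

Haase and Piórkowski [8] prove that emptiness of the universal projection of an NFA language is EXPSPACE-complete. Section 6.2 exploits the same alternation of a universal annotation and an existential run, with the standard address encoding of computations. What Section 6.1 adds is that forks supply the universal quantifier by themselves. They also supply the existential one for deterministic automata, since a hint can lie outside the window.

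### 7.2 Results on Trees

The parameters of contextual wrappers are estimated heuristically in [12] and fitted to a finite sample in [13]. We know of no earlier bound or decision procedure for an entire domain.

Place and Segoufin [10] decide whether a single regular language of ranked trees, or of unranked unordered trees, is locally testable. Antonopoulos et al. [1] show that twig-definability of a node selecting automaton is EXPTIME-complete. A wrapper may behave arbitrarily outside its domain, which makes our question one of separation. For regular tree languages, separation is decidable for piecewise testable languages [7] and undecidable for deterministic tree-walking automata [2].

Colcombet and Löding [4] show that boundedness of regular cost functions on finite trees is decidable. After Section 3, this offers another route to bare decidability, by taking the least size of a forbidden pattern as the cost of a tree. Our direct argument also gives the exact complexity and bounds every minimal adequate pair.

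## 8 Further Work

The bounds of Theorems 1 and 5 agree only up to a polynomial in the topmost exponent. It would also be useful to know the complexity for domains generated by plain nested lists and tuples, which lack the correlated hints of Section 6. Finally, we fixed the abstraction of text nodes in advance, whereas [13] selects distinguishing contexts together with $k$ and $l$. That interaction is not covered here.

## 9 Conclusion

Whether a regular extraction task has a $(k,l)$-contextual wrapper is decidable, and the search for the parameters can be confined to a box of doubly exponential size. The problem is 2EXPTIME-complete, and doubly exponential parameters can be necessary. For bounded branching, both the problem and the parameters are polynomial. The gap is caused by the independent choice of one window in each long list, the same choice that lets forks apply directly to unranked documents.
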